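# Worst-Case Number of MCMC Steps for the CD Algorithm in Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, to leading order, how many MCMC steps projected full-batch contrastive divergence (CD) needs in the worst case. Fix a spectral gap $1-\alpha$, bounds $0<\lambda_0<\lambda$ on the Fisher information over the parameter set, and a learning rate $\eta<2/\lambda$. Let the Kullback–Leibler radius $D$ of the parameter set grow. If the sufficient statistic is bounded by a large fixed multiple of $\sqrt D$, the threshold is $(1+o(1))D/H$ at every such learning rate. If instead the bound $\lambda$ holds on all of $\mathbb R^d$, the threshold is

$$\left(\frac{4(\eta\lambda-1)_+}{(\eta\lambda)^2}+o(1)\right)\frac DH .$$

Here $H=2\log(1/\alpha)$ for general kernels and $H=2\sqrt{1-\alpha^2}\operatorname{artanh}\sqrt{1-\alpha^2}$ for reversible kernels. Above the threshold the averaged iterate is $\sqrt n$-consistent. Below it CD can stay in a two-cycle for a time exponential in $n$. With general kernels it can also be inconsistent from every starting point, after infinitely many iterations.

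**Keywords and phrases:** CD Algorithm, Exponential Family, Lower Bound, Spectral Gap, Relative Entropy.

## 1. Introduction

Contrastive Divergence [1] replaces the model expectation in the likelihood gradient by the output of $m$ MCMC steps started at the data. Its cost per iteration is proportional to $m$, so one would like to know how small $m$ may be.

Wu, Jiang, Jin and Wong [2] proved that a finite $m$ gives consistency in exponential families. Their condition requires $L\alpha^m$ to be small, where $L$ satisfies $\chi^2(p_{\theta^*}\|p_\theta)\le L^2\|\theta-\theta^*\|^2$. The journal version [3] obtains a rate near $n^{-1/3}$. Glaser, Huang and Gretton [4] reach the parametric rate under a condition on $m$ of the same form. Since $L$ is at least exponential in the Kullback–Leibler radius $D$, these guarantees need $m$ of order at least $D/\log(1/\alpha)$. On the negative side, MacKay [5] gave examples where CD-1 misses the maximum likelihood estimate, and Sutskever and Tieleman [6] made CD-1 cycle by adding a designed regularizer. We know of no earlier lower bound that grows with $D$.

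This paper gives such a lower bound and a matching upper bound. Under the assumptions of [2], the order $D/\log(1/\alpha)$ cannot be improved at any fixed learning rate. If the Fisher information is also bounded by $\lambda$ outside the parameter set, that order is needed exactly when $1<\eta\lambda<2$. Exact gradient ascent converges in all of these cases.

The obstruction is overshoot. When $\theta$ is far from the truth, the data lie in one tail of $p_\theta$. An invariant kernel may send them to the opposite tail, and a spectral gap only forces them out at $H$ nats per step. Until they leave, the CD gradient has the right sign but is too long.

Sections 2 and 3 give the setting and the main result. Sections 4 and 5 prove the upper bound. Section 6 constructs the overshooting kernels, and Section 7 completes the lower bound. Those kernels are designed for the purpose, so Section 8 shows that a random-walk Metropolis sampler also needs order $D$ steps to avoid exponentially long trapping.

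## 2. Projected CD in Exponential Family

Let $p_\theta(x)=c(x)e^{\theta\cdot\phi(x)-\Lambda(\theta)}$ on $\mathcal X$, with $\mu=\nabla\Lambda$ and $\Sigma=\nabla^2\Lambda$. For $\theta\in\Theta\subset\mathbb R^d$, let $K_\theta$ be a Markov kernel that leaves $p_\theta$ invariant. The data $X_1,\dots,X_n$ are i.i.d. from $p_{\theta^*}$. CD iterates

$$\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta g_{\rm cd}(\theta_t)\big),\qquad g_{\rm cd}(\theta)=\frac1n\sum_{i=1}^n\Big[\phi(X_i)-\phi\big(X_i^{(m)}\big)\Big],$$

where the $X_i^{(m)}\sim K^m_\theta(X_i,\cdot)$ are drawn independently at each iteration. The Euclidean projection $\Pi_\Theta$ keeps the iterates in $\Theta$, as in [3, 4]. The estimator is $\bar\theta_t=t^{-1}\sum_{j=1}^t\theta_j$, and $\mathbb P^{\mathbf x}$ denotes probability conditional on the data.

Write $u=\theta-\theta^*$ and

$$\nu_\theta=p_{\theta^*}K_\theta^m,\qquad \Delta(\theta)=\mathbb E_{\nu_\theta}\phi-\mu(\theta^*),\qquad D_j(\theta)=\mathrm{KL}(p_{\theta^*}K^j_\theta\,\|\,p_\theta).$$

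The population CD gradient is $-\Delta(\theta)$.

## 3. Main Result

Fix $\alpha\in(0,1)$, $0<\lambda_0<\lambda$ and $0<\eta<2/\lambda$. Put $s=\eta\lambda$ and $\kappa=\lambda/\lambda_0$. We use the assumptions of [2], with the spectral gap defined by the operator norm as in [3].

(A1) $\phi$ is bounded.

(A2) $\Theta$ is compact and convex, with $\theta^*$ in its interior.

(A3) $\lambda_0I\preceq\Sigma(\theta)\preceq\lambda I$ on $\Theta$.

(A4) $\theta\mapsto K_\theta(x,\cdot)$ is Lipschitz in total variation, uniformly in $x$.

(A5) Each $K_\theta$ has norm at most $\alpha$ on the mean-zero functions of $L^2(p_\theta)$.

(A6) $\phi(\mathcal X)$ is convex. For $Y\sim K_\theta(x,\cdot)$, the density of $\phi(Y)$ on $\phi(\mathcal X)$ has a positive lower bound that is uniform in $\theta$.

We treat two settings, each with one more assumption and its own constant $\psi$.

(B) $\|\phi\|\le B\sqrt D$, where $B$ is fixed and sufficiently large in terms of $\eta,\lambda_0,\lambda$. Here $\psi=1$.

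(G) $\Sigma(\theta)\preceq\lambda I$ for all $\theta\in\mathbb R^d$. Here $\psi=4(s-1)_+/s^2$.

We also treat two classes of kernels, with

$$H=\begin{cases}2\log(1/\alpha)&\text{for general kernels,}\\ 2\sqrt{1-\alpha^2}\,\operatorname{artanh}\sqrt{1-\alpha^2}&\text{for reversible kernels.}\end{cases}$$

Choose a setting and a class. A problem, in any dimension, is *admissible* if it satisfies (A1)–(A5) and the chosen setting, its kernels are in the chosen class, and $\sup_\Theta D_0(\theta)\le D$.

**Theorem 3.1.** *For every $\epsilon>0$ there is $c>0$ such that the following hold for all sufficiently large $D$.*

*(a) If $m\ge(\psi+\epsilon)D/H$, then for every admissible problem there is $A<\infty$ such that, for all $\theta_0\in\Theta$, $n$ and $t$,*

$$\mathbb E\|\bar\theta_t-\theta^*\|\le A\left(\frac1t+\frac1{\sqrt n}\right),\qquad \mathbb E\limsup_{t\to\infty}\|\bar\theta_t-\theta^*\|\le\frac A{\sqrt n}.\tag{3.1}$$

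*(b) If $1\le m\le(\psi-\epsilon)D/H$, there is an admissible problem satisfying (A6), with $d=1$, $\Theta=[-M,M]$ and $\theta^*\ge c\sqrt D$, such that on data events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$,*

$$\mathbb P^{\mathbf x}(\theta_{t+1}=\mp M\mid\theta_t=\pm M)\ge1-e^{-cn}.\tag{3.2}$$

*(c) For general kernels, the problem in (b) can be chosen so that, for large $n$, on $\Omega_n$ and from every $\theta_0\in\Theta$,*

$$\limsup_{t\to\infty}|\bar\theta_t|\le2^{1-n}M\qquad\mathbb P^{\mathbf x}\text{-a.s.}$$

In (b), start from $\theta_0=M$. With probability tending to 1, $\bar\theta_t=0$ for all even $t\le e^{cn/2}$, so the first bound in (3.1) fails. In (c), the conclusion of Theorem 3.1 of [2] fails, even if $\theta_0=\theta^*$.

For reversible kernels, the theorem locates the threshold for the two bounds in (3.1) together. It does not determine the threshold for the second bound alone.

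## 4. Entropy Decay of the MCMC Run

Lemma 4.1 shows that an MCMC run loses about $H$ nats per step. Lemmas 4.2 and 4.3 apply it in the two settings.

The constants $H$ are familiar from random walks on groups. The first occurs in Avez's entropy inequality, and the second in its sharpening by Gouëzel, Mathéus and Maucourant [7], whose symmetrization and convexity argument we adapt. For $\alpha=2\sqrt{k-1}/k$, the second is also the rate governing cutoff on $k$-regular Ramanujan graphs [8, 9].

Norms in this section are taken under $p_\theta$. For $f\ge0$, let $f_m$ be the density of $(fp_\theta)K_\theta^m$ with respect to $p_\theta$. Let $q>2$ and $p=q/(q-1)$. The map $f\mapsto f_m-\mathbb E_\theta f$ has norm at most 2 on $L^1$ and at most $\alpha^m$ on $L^2$. Riesz–Thorin interpolation, as in [10], gives

$$\|f_m-\mathbb E_\theta f\|_p\le2\alpha^{2m/q}\|f\|_p.\tag{4.1}$$

**Lemma 4.1.** *Assume (A5), with kernels in the chosen class, and let $0<h<H$. For every sufficiently large $q$ there is $A_1=A_1(\alpha,h,q)\ge1$ such that, for all bounded $f\ge0$ and all $m$,*

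$$\|f_m\|_p\le A_1\big(\|f\|_1+e^{-mh/q}\|f\|_p\big).$$

*Proof.* For general kernels this follows from (4.1). Let $K=K_\theta$ be reversible, so that $f_m=K^mf$. Put $\vartheta=2/p-1=1-2/q$ and $z_0=\operatorname{artanh}\sqrt{1-\alpha^2}$. Then $\cosh z_0=1/\alpha$.

The derivative of $\cosh\vartheta z$ with respect to $\cosh z$ is $\vartheta\sinh(\vartheta z)/\sinh z$, which decreases on $z>0$. Thus $\cosh\vartheta z$ is concave in $\cosh z$, and its tangent at $z_0$ gives

$$\cosh\vartheta z\le a_1\cosh z+a_2,\qquad a_1=\frac{\vartheta\sinh\vartheta z_0}{\sinh z_0},\quad a_2=\cosh\vartheta z_0-a_1\cosh z_0.$$

Both coefficients are positive, since $\vartheta\tanh\vartheta z_0<\tanh z_0$. Set $\rho=a_1+\alpha a_2=\alpha\cosh\vartheta z_0$. Substituting $e^z=(\xi/\zeta)^{p/2}$ and multiplying by $(\xi\zeta)^{p/2}$ yields

$$\frac{\xi^{p-1}\zeta+\xi\zeta^{p-1}}2\le a_1\frac{\xi^p+\zeta^p}2+a_2(\xi\zeta)^{p/2}\qquad(\xi,\zeta\ge0).$$

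For bounded $F\ge0$, take $\xi=F(x)$ and $\zeta=F(y)$, and integrate against the symmetric measure $p_\theta(dx)K(x,dy)$. By (A5) and Jensen's inequality,

$$\langle F^{p/2},KF^{p/2}\rangle\le\alpha\|F\|_p^p+(\mathbb E_\theta F^{p/2})^2\le\alpha\|F\|_p^p+\|F\|_1\|F\|_p^{p-1}.$$

Hence

$$\langle F^{p-1},KF\rangle\le\rho\|F\|_p^p+a_2\|F\|_1\|F\|_p^{p-1}.\tag{4.2}$$

As $q\to\infty$, $q\log(1/\rho)\to2z_0\tanh z_0=H$. So $\rho<\rho_1:=e^{-h/q}$ for large $q$. Take $F=\sum_{j=0}^m\rho_1^{m-j}f_j$, which satisfies

$$F\ge f_m,\qquad\|F\|_1\le\frac{\|f\|_1}{1-\rho_1},\qquad KF\ge\rho_1F-\rho_1^{m+1}f.$$

Inserting these in (4.2) and using Hölder's inequality gives

$$(\rho_1-\rho)\|f_m\|_p\le(\rho_1-\rho)\|F\|_p\le\rho_1^{m+1}\|f\|_p+\frac{a_2\|f\|_1}{1-\rho_1}.\qquad\square$$

From now on $f=p_{\theta^*}/p_\theta$. By the form of the family and (A3),

$$\log f=D_0(\theta)-u\cdot(\phi-\mu(\theta^*)),\qquad D_0(\theta)\ge\lambda_0\|u\|^2/2.\tag{4.3}$$

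**Lemma 4.2.** *In setting (G), let $0<\epsilon<1-\psi$ and $m\ge(\psi+\epsilon)D/H$. For large $D$, every admissible problem satisfies*

$$D_m(\theta)\le(1-\psi-\epsilon/4)D_0(\theta)\qquad\text{for all }\theta\in\Theta.$$

*Proof.* By (G) and (4.3), for any $p>1$,

$$\frac{\log\mathbb E_\theta f^p}{p-1}=\frac{\log\mathbb E_{\theta^*}f^{p-1}}{p-1}\le D_0+\frac{(p-1)\lambda\|u\|^2}2\le\big(1+(p-1)\kappa\big)D_0.\tag{4.4}$$

Choose $h<H$ with $(\psi+\epsilon)h/H\ge\psi+3\epsilon/4$. Then choose $q$ in Lemma 4.1 with $(p-1)\kappa\le\epsilon/4$, and put $A_2=q\log(2A_1)$. Jensen's inequality, Lemma 4.1, (4.4) and $D_0\le D$ give

$$D_m\le q\log\|f_m\|_p\le A_2+(q\log\|f\|_p-mh)_+\le A_2+(1-\psi-\epsilon/2)D_0.$$

This proves the claim when $D_0\ge4A_2/\epsilon$. For smaller $D_0$, use (4.4) with $p=2$:

$$D_m\le\|f_m-1\|_2^2\le\alpha^{2m}\big(e^{(1+\kappa)D_0}-1\big)\le\alpha^{2m}(1+\kappa)e^{4(1+\kappa)A_2/\epsilon}D_0.$$

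The coefficient of $D_0$ tends to 0, because $m\ge\epsilon D/H$. □

**Lemma 4.3.** *In setting (B), let $m\ge(1+\epsilon)D/H$. As $D\to\infty$, uniformly over admissible problems and $\theta\in\Theta$,*

$$\|\mathbb E_{\nu_\theta}\phi-\mu(\theta)\|\le o(1)\,\|u\|.$$

*Proof.* Put $C=B\sqrt D$. The left side is at most $C\|f_m-1\|_1$, and $|\log f|\le2C\|u\|$. If $4C\|u\|\le m\log(1/\alpha)$, then

$$C\|f_m-1\|_1\le C\alpha^m\cdot2C\|u\|e^{2C\|u\|}\le2C^2\alpha^{m/2}\|u\|=o(1)\|u\|.$$

Otherwise $C/\|u\|\le4B^2H/\log(1/\alpha)$, and it suffices to show that $\|f_m-1\|_1\to0$.

We use a truncation that is standard in work on cutoff (see [9, Remark 4]). Write $f=f'+f''$, where $f'=f\,\mathbb I\{\log f\le(1+\epsilon/4)D\}$. Under $p_{\theta^*}$, $\log f$ has mean at most $D$ and variance at most $\lambda\|u\|^2\le2\kappa D$. Therefore

$$\|f''\|_1\le\frac{32\kappa}{\epsilon^2D},\qquad\|f'\|_p\le e^{(1+\epsilon/4)D/q}.$$

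Choose $h<H$ with $(1+\epsilon/2)h/H\ge1+\epsilon/4$, and let $m_1=\lceil(1+\epsilon/2)D/H\rceil$. Lemma 4.1 gives $\|f'_{m_1}\|_p\le2A_1$. Applying (4.1) to the remaining steps,

$$\|f_m-1\|_1\le4A_1\alpha^{2(m-m_1)/q}+2\|f''\|_1\to0.\qquad\square$$

## 5. Drift Towards the True Parameter

Lemma 5.1 says how much entropy the run must lose at a given learning rate. Lemma 5.2 passes from the population update to the random one.

**Lemma 5.1.** *Assume (A1)–(A3) and (G). Suppose $D_m(\theta)\le r^2D_0(\theta)$, where $0\le r<1$ and $s(1+r)<2$. Then*

$$\|u-\eta\Delta(\theta)\|^2\le\left[1-\frac{\eta\lambda_0}2(1-r^2)\big(2-s(1+r)\big)\right]\|u\|^2.$$

*Proof.* We have $D_m=\mathrm{KL}(\nu_\theta\|p_{\theta^*})+\mathbb E_{\nu_\theta}\log f$. By (4.3) this reads

$$u\cdot\Delta=D_0-D_m+\mathrm{KL}(\nu_\theta\|p_{\theta^*}).\tag{5.1}$$

For any law $\nu$ and any $z,\theta'$, the variational formula for relative entropy and (G) give $z\cdot(\mathbb E_\nu\phi-\mu(\theta'))\le\mathrm{KL}(\nu\|p_{\theta'})+\lambda\|z\|^2/2$. Optimizing over $z$,

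$$\|\mathbb E_\nu\phi-\mu(\theta')\|^2\le2\lambda\,\mathrm{KL}(\nu\|p_{\theta'}).\tag{5.2}$$

Apply (5.2) with $\theta'=\theta$ to both $p_{\theta^*}$ and $\nu_\theta$. The triangle inequality gives $\|\Delta\|\le(1+r)\sqrt{2\lambda D_0}$. Now apply (5.2) to the last term of (5.1):

$$u\cdot\Delta\ge(1-r^2)D_0+\frac{\|\Delta\|^2}{2\lambda}\ge\frac{\|\Delta\|^2}{\lambda(1+r)}.$$

It follows that $\|u-\eta\Delta\|^2\le\|u\|^2-\eta\big(2-s(1+r)\big)\,u\cdot\Delta$. Finally, $u\cdot\Delta\ge(1-r^2)\lambda_0\|u\|^2/2$. □

**Remark.** The difference $D_0-D_m$ is Hinton's original objective [1], and (5.1) is an entropy balance of the kind used in thermodynamic accounts of CD [11]. Since $D_m\le D_0$ always holds, the requirement $s(1+r)<2$ is no restriction when $s<1$. This is why $\psi$ vanishes there.

**Lemma 5.2.** *Assume (A1), (A2) and (A4). If $\|u-\eta\Delta(\theta)\|\le(1-c_0)\|u\|$ on $\Theta$ for some $c_0\in(0,1)$, then (3.1) holds.*

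*Proof.* Write $g_{\rm cd}(\theta_t)=-\Delta(\theta_t)+e_n(\theta_t)+\xi_{t+1}$, where

$$e_n(\theta)=\frac1n\sum_{i=1}^n(\phi-K_\theta^m\phi)(X_i)+\Delta(\theta).$$

Given the data and the past, $\xi_{t+1}$ is an average of $n$ independent, centered, bounded vectors. The conditional mean of $\|\xi_{t+1}\|$ is therefore at most $\sup\|\phi\|/\sqrt n$.

By (A4) and telescoping, $\theta\mapsto\phi-K_\theta^m\phi$ is Lipschitz in the supremum norm. For a bounded class with such a parametrization by a compact subset of $\mathbb R^d$, the expected uniform deviation of sample means is $\mathcal O(n^{-1/2})$ [12, Example 19.7 and Corollary 19.35]. Thus $\mathbb E\sup_\Theta\|e_n\|=\mathcal O(n^{-1/2})$.

The projection does not increase the distance to $\theta^*$. Summing the resulting one-step inequalities gives

$$\frac{c_0}t\sum_{j=1}^t\|\theta_j-\theta^*\|\le\frac{\|\theta_0-\theta^*\|}t+\eta\sup_\Theta\|e_n\|+\frac\eta t\sum_{j=1}^t\|\xi_j\|.$$

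Taking expectations proves the first bound. By the strong law for bounded martingale differences, the last average has limit superior at most $\sup\|\phi\|/\sqrt n$ almost surely. This proves the second. □

*Proof of Theorem 3.1(a).* In setting (G) we may assume $\epsilon<1-\psi$. Lemma 4.2 supplies $r<\sqrt{1-\psi}=\min(1,2/s-1)$, so Lemmas 5.1 and 5.2 apply.

In setting (B), $\mu(\theta)-\mu(\theta^*)=\bar\Sigma u$ for a matrix with $\lambda_0I\preceq\bar\Sigma\preceq\lambda I$. By Lemma 4.3,

$$\|u-\eta\Delta\|\le\big(\max\{|1-\eta\lambda_0|,|1-\eta\lambda|\}+o(1)\big)\|u\|,$$

and Lemma 5.2 applies for large $D$. □

## 6. Overshooting Kernels

We construct in turn the family, a finite chain that loses entropy as slowly as (A5) permits, and a kernel that places this chain in the tails of $p_\theta$. Assume $1\le m\le(\psi-\epsilon)D/H$, so that $\psi>\epsilon$.

### 6.1. The family

Replacing $(\phi,\theta,\eta)$ by $(z\phi,\theta/z,\eta/z^2)$ rescales the iterates and leaves $D$ and $s$ unchanged. We may therefore assume $\lambda=1$ under (G), and $\lambda_0<1<\lambda$ under (B). In both cases $\eta<2$. The number $r_0=\sqrt{1-\psi}$ equals $2/\eta-1$ under (G) and 0 under (B).

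Fix $\gamma\in(0,1/10)$ so small that

$$(1-3\gamma)^2-(r_0+5\gamma)^2\ge(\psi-\epsilon)(1+2\gamma)^2+\epsilon/2,\tag{6.1}$$

and put

$$M=\frac{\sqrt{2D}}{1+2\gamma},\qquad a=\frac2\eta+1,\qquad\tau=\frac\gamma{6a},\qquad y_0=\Big(\frac2\eta+4\gamma\Big)M.$$

Take $\mathcal X=[-aM,aM]$, $\phi(x)=x$, $\Theta=[-M,M]$, $\theta^*=\gamma M$ and $c(x)=e^{-V(x)}$. Under (G), let $V(x)=x^2/2$. Under (B), let $V(x)=x^2/2$ for $|x|\le M+\sqrt M$, and continue $V$ along its tangent lines beyond.

**Lemma 6.1.** *For large $D$, this family satisfies (A1)–(A3), the chosen setting, and $\sup_\Theta D_0\le D$. Also $|\mu(\theta^*)|<2\gamma M$ and $p_{\theta^*}(|X|>2\gamma M)<\tau$. Uniformly in $\theta\in[M-1,M]$,*

$$\begin{aligned}\log p_\theta(X\le2\gamma M)&\le-(1-2\gamma)^2M^2/2+o(M^2),\\ \log p_\theta(X\ge y_0)&\ge-(r_0+4\gamma)^2M^2/2-o(M^2).\end{aligned}$$

*Proof.* For $\theta\in\Theta$, the variable $X-\theta$ lives on an interval containing $[-M,M]$. Its density is proportional to $e^{-W}$, where $W(z)=V(\theta+z)-V(\theta)-\theta z$. This function is convex and equals $z^2/2$ for $|z|\le\sqrt M$, so $W(z)\ge|z|-1/2$.

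By dominated convergence, the normalizer, mean and variance tend to those of the standard normal law, uniformly in $\theta$. This gives the two claims about $p_{\theta^*}$, as well as $\Sigma=1+o(1)$ on $\Theta$ and $D_0\le(1+\gamma)^2M^2/2+o(M)\le D$.

Under (G), every $p_\theta$ with $\theta\in\mathbb R$ is a unit normal law conditioned on an interval. Its variance is at most 1 by the Brascamp–Lieb inequality [13]. Under (B), $|\phi|\le a\sqrt{2D}$. So (A3) and the chosen setting hold.

For the left tail, $W(2\gamma M-\theta)=(\theta-2\gamma M)^2/2$, and $W$ has slope below $-1$ to the left of that point. For the right tail, integrate over $x\in[y_0,y_0+1]$. There $W(x-\theta)=(r_0+4\gamma)^2M^2/2+\mathcal O(M)$ under (G). Under (B), $W'\le\sqrt M+1$, so $W(x-\theta)=\mathcal O(M^{3/2})$. □

### 6.2. The finite chain

Let $\beta=0$ for general kernels and $\beta=\tau/3$ for reversible kernels.

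**Lemma 6.2.** *For large $D$ there are integers $1\le k<N$ and a transition matrix $P$ on $\{0,\dots,N\}$, in the chosen class, with invariant law $\sigma_0>\dots>\sigma_N>0$, such that:*

*(i) $P$ has norm at most $\alpha$ on the mean-zero functions of $L^2(\sigma)$;*

*(ii) $p_\theta(X\le2\gamma M)\le\sigma_N/2$ and $\sum_{j\ge k}\sigma_j\le p_\theta(X\ge y_0)$ for all $\theta\in[M-1,M]$;*

*(iii) $P^m(N,\{k,\dots,N-1\})\ge1-\beta$.*

*Proof.* For general kernels put $v=1$ and $b=\alpha^2$. For reversible kernels put $v=\sqrt{1-\alpha^2}$ and $b=(1-v)/(1+v)$. With $\ell=\log(1/b)$, we have $H=v\ell$ in both cases. Let

$$\sigma_j\propto b^j,\qquad N=\Big\lfloor\frac{(1-3\gamma)^2M^2}{2\ell}\Big\rfloor,\qquad k=\Big\lceil\frac{(r_0+5\gamma)^2M^2}{2\ell}\Big\rceil.$$

Since $\sigma_N\ge(1-b)b^N$ and $\sum_{j\ge k}\sigma_j\le b^k$, Lemma 6.1 gives (ii). By (6.1) and the bound on $m$,

$$2z:=N-k-vm\ge\frac{\epsilon M^2}{4\ell}-2.\tag{6.2}$$

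*General kernels.* We use a version of the reversed winning streak chain [14]. Set $P(j,j-1)=1$ for $j\ge1$, and $P(0,j)=(\sigma_j-\sigma_{j+1})/\sigma_0$ with $\sigma_{N+1}=0$. Then $\sigma$ is invariant. If $F$ has mean zero, then $PF(0)=b\sigma_NF(N)/\sigma_0$, and so

$$\|PF\|_2^2=b\sum_{j<N}\sigma_jF(j)^2+\frac{b^2\sigma_N^2}{\sigma_0}F(N)^2\le\alpha^2\|F\|_2^2.$$

This is (i). Started at $N$, the chain is at $N-m\ge k$ at time $m$, which is (iii).

*Reversible kernels.* Let the chain step down with probability $(1+v)/2$ and up otherwise, suppressing moves out of range. It is reversible for $\sigma$. Its eigenvalues other than 1 are $\alpha\cos(j\pi/(N+1))$, $1\le j\le N$ [15, Section XVI.3], which gives (i).

Let $S_t$ be the number of proposed down steps minus the number of proposed up steps, with $S_0=0$. Until the chain reaches 0, its distance from $N$ is $S_t-\min_{j\le t}S_j$. Suppose $|S_t-vt|\le z$ for all $t\le m$, and $S_m>0$. Then this distance never exceeds $vm+2z=N-k$, and it is positive at time $m$. By Kolmogorov's inequality and the Chernoff bound, the exceptional probability is at most

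$$m/z^2+\alpha^m=\mathcal O(M^{-2})+\alpha^m.$$

This proves (iii) when $\alpha^m\le\tau/4$.

For the finitely many remaining $m$, use the same construction with $\tau/4<\alpha$ in place of $\alpha$. Then $N-k$ is still of order $M^2$ and $m$ is bounded, so $z$ is of order $M^2$ and the same estimates apply. □

### 6.3. The kernels

Cut the circle $[0,1)$ into arcs $I_j$ of lengths $\sigma_j$, placed from left to right in the order

$$I_N,\ I_0,\ I_1,\ \dots,\ I_{N-1}.$$

Let $Q$ move a point of $I_j$ to a uniform point of $I_{j'}$, where $j'\sim P(j,\cdot)$. This kernel preserves Lebesgue measure, and it inherits the class and the norm bound of $P$. On the quantile scale it carries the far left tail into the far right tail, as ordered overrelaxation does [16].

To obtain (A4) we smooth $Q$. Let $S$ add a uniform variable on $[-\delta,\delta]$, modulo 1. The density $q_\delta$ of $SQS$ is a moving average of a bounded function over squares, so it is Lipschitz. Let $F_\theta$ be the distribution function of $p_\theta$, and put $w(\theta)=(1-\delta)|\theta|/M$. For $0\le\theta\le M$, define $K_\theta$ by the density

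$$k_\theta(x,y)=\big[1-w(\theta)+w(\theta)\,q_\delta(F_\theta(x),F_\theta(y))\big]\,p_\theta(y).$$

For $\theta<0$, put $k_\theta(x,y)=k_{-\theta}(-x,-y)$.

**Lemma 6.3.** *These kernels are in the chosen class and satisfy (A4)–(A6). For all sufficiently small $\delta$, all $\theta\in[M-1,M]$ and all $|x|\le2\gamma M$,*

$$K_\theta^m\big(x,[-aM,y_0)\big)\le m(1-w(\theta))+\frac{2m\delta}{\sigma_N}+\beta.\tag{6.3}$$

*Proof.* For $\theta\ge0$, in the coordinate $F_\theta(x)$, the kernel is a mixture of $SQS$ and exact sampling. Since $S$ is a self-adjoint Markov operator, invariance, the class and (A5) follow. The case $\theta<0$ follows because $V$ is even.

The density is Lipschitz in $\theta$ on each half of $\Theta$, uniformly in $x$ and $y$, and the two definitions agree at 0. This gives (A4). The bound $k_\theta(x,y)\ge\delta p_\theta(y)$ gives (A6).

Exact sampling is used during $m$ steps with probability at most $m(1-w(\theta))$. It remains to compare $(SQS)^m$ with $Q^m$.

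For the stated $x$ and $\theta$, the point $F_\theta(x)$ is bounded away from 0 and is at most $\sigma_N/2$. For small $\delta$, the first $S$ therefore keeps it in $I_N$, and has no effect on the output of the first $Q$. Remove the other $2m-1$ copies of $S$ one at a time, earliest first. Each then acts on a mixture of uniform laws on the arcs, which it changes by at most $\delta/\sigma_N$ in total variation.

Under $Q^m$, the endpoint lies in $I_k\cup\dots\cup I_{N-1}$ with probability at least $1-\beta$. These are the rightmost arcs, and by Lemma 6.2(ii) they correspond to points $y\ge y_0$. □

## 7. Trapping of the CD Chain

We can now finish the proof of Theorem 3.1. Let $\Omega_n$ be the event that the sample mean lies in $[-2\gamma M,2\gamma M]$ and at most $\tau n$ data points lie outside that interval. By Lemma 6.1 and the law of large numbers, $\mathbb P(\Omega_n)\to1$.

Condition on data in $\Omega_n$. Call an MCMC run *short* if it starts in $[-2\gamma M,2\gamma M]$ and ends below $y_0$.

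*Proof of Theorem 3.1(b).* Suppose at most $2\tau n$ runs are short. Then at most $3\tau n$ outputs are below $y_0$, so the mean output is at least $y_0-6\tau aM=y_0-\gamma M$. For any $\theta\in\Theta$ this gives

$$\theta+\eta g_{\rm cd}(\theta)\le M+\eta(3\gamma M-y_0)=-M-\eta\gamma M,\tag{7.1}$$

and the next iterate is $-M$.

Put $\beta_\delta=3m\delta/\sigma_N$, and take $\delta$ so small that Lemma 6.3 applies and $\beta_\delta\le\tau/3$. At $\theta=M$, (6.3) shows that each run is short with probability at most $\beta_\delta+\beta\le\tau$. The runs are independent. By Hoeffding's inequality, more than $2\tau n$ are short with probability at most $e^{-2\tau^2n}$.

The event $\Omega_n$ and the kernels are symmetric under reflection, so the same argument applies at $\theta=-M$. □

By (7.1), the unprojected update from $M$ lands beyond $-M$. The projection therefore limits the oscillation and is not its cause.

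For part (c), we show that entering the cycle is exponentially more likely than leaving it.

*Proof of Theorem 3.1(c).* Here $\beta=0$. Define

$$\delta_0=\min\Big\{\frac\tau{2m},\frac1M\Big\},\qquad c_1=\delta_0\min_{\theta\in\Theta}p_\theta(X\ge y_0)\in(0,1).$$

Neither constant depends on $\delta$. We claim that for large $n$, from any $\theta$, the next iterate lies in $\{\pm M\}$ with probability at least $c_1^n$.

If $1-w(\theta)\le\delta_0$, then $|\theta|\ge M-1$ and the right side of (6.3) is at most $\tau$. The proof of (b) gives probability at least $1-e^{-2\tau^2n}\ge c_1^n$.

If $1-w(\theta)>\delta_0$, the last step of each run lands above $y_0$ with probability at least $c_1$. When all $n$ runs do so, (7.1) holds. This proves the claim.

Now decrease $\delta$ until $2\beta_\delta^{2\tau}\le c_1/2$. By a union bound over sets of short runs, the chain fails to move from $\pm M$ to $\mp M$ with probability at most

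$$\varepsilon_n:=2^n\beta_\delta^{2\tau n}\le(c_1/2)^n.$$

Let $Z_t=\mathbb I\{|\theta_t|\ne M\}$, and let $\mathcal G_t$ be the history up to time $t$. Then

$$\mathbb E^{\mathbf x}[Z_{t+1}\mid\mathcal G_t]\le(1-c_1^n)Z_t+\varepsilon_n,\qquad\mathbb E^{\mathbf x}\big[|\theta_t+\theta_{t+1}|\,\big|\,\mathcal G_t\big]\le2M(Z_t+\varepsilon_n).$$

Average both inequalities over time and apply the strong law for bounded martingale differences. The first gives $\limsup_t t^{-1}\sum_{j\le t}Z_j\le\varepsilon_n/c_1^n\le2^{-n}$. Since $\sum_{j=1}^t(\theta_j+\theta_{j+1})=2t\bar\theta_t+\mathcal O(1)$, the second gives

$$\limsup_{t\to\infty}|\bar\theta_t|\le M(2^{-n}+\varepsilon_n)\le2^{1-n}M.\qquad\square$$

## 8. A Metropolis Example in a Discrete Family

Overshoot also occurs for a standard sampler with a fixed proposal. The example below falls under the discrete case treated in [2, Theorem 10.1].

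Let $M$ be a multiple of 4, and take $\mathcal X=\{-M^2,\dots,M^2\}$, $\phi(x)=x$, $\Theta=[-M,M]$ and $\theta^*=1/4$. Let $c=e^{-V}$, where $V(x)=x^2/2$ for $|x|\le M+1$ and $V$ follows its tangent lines beyond.

Put $J=M^2/4$. The Metropolis kernel $K_\theta$ proposes each of the increments $\pm1,\pm J$ with probability $1/8$, and otherwise stays put. Proposals outside $\mathcal X$ are rejected.

**Theorem 8.1.** *For large $M$, (A1)–(A5) hold with absolute constants $\lambda_0,\lambda,\alpha$, and $\sup_\Theta D_0\asymp M^2$.*

*(a) There is an absolute constant $C_0$ such that (3.1) holds if $\eta\le1/\lambda$ and $m\ge C_0M^2$.*

*(b) If $\eta\ge300/M$ and $1\le m\le M^2/16$, then (3.2) holds for some $c>0$, on data events of probability tending to 1.*

*Proof.* Assumptions (A1), (A2) and (A4) are immediate. Write $p_\theta\propto e^{-G_\theta}$, with $G_\theta(x)=V(x)-\theta x+\theta^2/2$. For $|\theta|\le M+1/2$,

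$$|x-\theta|/2-1/8\le G_\theta(x)\le(x-\theta)^2/2.$$

On this range the variance therefore lies between two absolute constants $\lambda_0$ and $\lambda$. This gives (A3) and the order of $D_0$.

For $\theta\in\Theta$, the convex function $G_\theta$ has slope at least 1 in absolute value outside $[\theta-1,\theta+1]$. Let $x_0$ be an integer nearest to $\theta$. For $x>x_0$, we have $p_\theta([x,\infty))\le3p_\theta(x)$, and the stationary flow from $x$ to $x-1$ is $p_\theta(x)/8$. The mirror statements hold for $x<x_0$.

Given a set not containing $x_0$, apply this to its points nearest to $x_0$ on either side. The flow out of the set is at least $1/24$ of its mass, so the conductance $\Phi$ is at least $1/24$. The chain is lazy, and Cheeger's inequality bounds its spectral gap below by $\Phi^2/2$ [14]. Hence (A5) holds with $\alpha=1-1/1152$.

*Part (a).* Since $|2\theta^*-\theta|\le M+1/2$,

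$$\|f-1\|_2^2=e^{\Lambda(\theta)+\Lambda(2\theta^*-\theta)-2\Lambda(\theta^*)}-1\le\lambda u^2e^{\lambda u^2}.$$

As in [2], the Cauchy–Schwarz inequality gives $|\mathbb E_{\nu_\theta}\phi-\mu(\theta)|\le\lambda\alpha^me^{\lambda u^2/2}|u|$. This is at most $\lambda_0|u|/2$ when $C_0$ is large. Lemma 5.2 then applies with $c_0=\eta\lambda_0/2$.

*Part (b).* Let $\theta=M$ and $G=G_M$. Then $G(x)=(x-M)^2/2$ for $|x|\le M+1$, and $G(x)=x-M-1/2$ for $x\ge M+1$. By invariance,

$$K_M^t(x,x')\le e^{G(x)-G(x')}\qquad\text{for all }t.\tag{8.1}$$

Start at $|x|\le M/4$, where $9M^2/32\le G(x)\le25M^2/32$. With probability $1/8$ the first proposal is $z=x+J$. It is accepted, because $G(z)\le M^2/4$.

By (8.1), with conditional probability at least $1-m|\mathcal X|e^{-M/100}$, the rest of the run stays in $\{G\le G(z)+M/100\}$. For large $M$ this set lies in $(0.27M,\,J+0.26M]$, an interval shorter than $J$. Only unit moves are then possible, so $X^{(m)}\ge z-m\ge M^2/8$.

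Also $G\ge2M^2$ on $(-\infty,-M]$. By (8.1), the run ends there with probability at most $|\mathcal X|e^{-M^2}$. Altogether,

$$K_M^m\phi(x)\ge(1/64-o(1))M^2\qquad\text{for }|x|\le M/4.$$

The probability $p_{\theta^*}(|X|>M/4)$ is exponentially small in $M$, and $\mu(\theta^*)=\mathcal O(1)$. Hence $\Delta(M)\ge M^2/100$ for large $M$, and $\eta\Delta(M)\ge3M$.

By the law of large numbers, with probability tending to 1 the conditional mean of $\eta g_{\rm cd}(M)$ given the data is below $-5M/2$. Hoeffding's inequality then gives $\eta g_{\rm cd}(M)\le-2M$, except with probability $e^{-cn}$. The reflected argument applies at $-M$. □
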